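\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\MM}{\mathrm{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Extremum seeking in the presence of large delays:\\ the exact margin of delay uncertainty for sinusoidal dithers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classical extremum seeking (ES) for an $n$-dimensional static map, with sinusoidal dithers of distinct, rationally related frequencies. The input delays are constant, distinct and unknown, with known upper bounds. The output delay deviates from a known value by at most $\rho$ and may vary arbitrarily fast. Earlier results for sinusoidal dithers treat this deviation as a small perturbation. We find how large it can be. Semi-global practical stability, with a decay rate that is uniform as the dither period tends to zero, can be achieved if and only if $\omega_n\rho<\arctan(\pi/2)$, where $\omega_n$ is the highest dither frequency. The constant depends neither on the dimension nor on the map nor on the nominal delays. Sufficiency is proved, with explicit scalar conditions, for maps with a bounded Hessian that satisfy quadratic growth and Polyak--\L ojasiewicz inequalities. It uses gains that are proportional to the squared dither amplitudes and obey an explicit delay-dependent bound. Necessity holds for every positive definite quadratic map and all gains and amplitudes. The main tool is a sharp lower bound on the correlation between a trigonometric polynomial and its arbitrarily delayed copy. For the same maps and the same range of $\omega_n\rho$, an unbiased version of the algorithm with small enough gains converges exponentially to the extremum point itself.
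\end{abstract}

\noindent\textbf{Key words:} Extremum seeking, Time-varying delay, Averaging, Delay margin, Practical stability.

\section{Introduction}

ES optimizes an unknown map on-line by adding a dither to the input and correlating the output with that dither. Its stability theory goes back to Krsti\'c and Wang \cite{kw}. A delay disturbs this mechanism in two ways. It delays the gradient feedback, and it shifts the phase of the dither that returns in the measurement. When the delays are known, the phase can be corrected and the feedback delay can be compensated by predictors \cite{okt,mk}. The analysis in these works is qualitative.

Quantitative conditions became available with the time-delay approach to averaging \cite{fz}, which was applied to quadratic maps in \cite{zf,yf0} and to non-quadratic maps in \cite{pzfw}. Yang and Fridman \cite{yf} extended it to large delays. Their Theorem 1 gives practical stability for a quadratic map with a small Hessian uncertainty, under known commensurable delays and a fast-varying output delay uncertainty of size $\rho=\mu\varepsilon$. Here $\varepsilon$ is the dither period and $\mu$ must be small.

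Three later papers are closest to ours. Jbara, Fridman and Yang \cite{jfy25} obtained exponential convergence of the unbiased ES of \cite{ydk} for quadratic maps, again with a large known delay and a small uncertainty. In \cite{jfy26} they allowed a large unknown measurement delay, for quadratic maps in discrete time. This is achieved by slow dithers, so that the product of the frequency and the delay is a small parameter. Li, Zhu and Su \cite{lzs} treated non-quadratic maps by replacing the sinusoids with square waves and a gated demodulator. Their scalar theorem admits delays in an interval of length up to $\varepsilon/4$, and they observe that these waveforms keep the correct averaged sign up to $\varepsilon/2$. The stability conditions in all these papers are sufficient only. They leave open how much delay uncertainty sinusoidal ES really tolerates.

In this paper we answer this question. We keep the delay uncertainty inside the averaged system, where it becomes an unknown time-varying matrix multiplying the gradient. We then find the best lower bound on the symmetric part of this matrix, over all measurable delays. The bound is
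\[
\cos(\omega_n\rho)-\tfrac{2}{\pi}\sin(\omega_n\rho)\qquad(\omega_n\rho\le\pi/3).
\]
For one sinusoid this is a short computation. For several sinusoids the delay couples all channels, and one has to show that no combination of dithers is more vulnerable than the fastest dither alone.

The contributions are as follows.
1) We prove practical stability, under explicit conditions, in the whole range $\omega_n\rho<\arctan(\pi/2)\approx1.0039$. For the frequencies of \cite{yf} this is $\mu<0.1597\ldots/n$, whereas the conditions of \cite{yf} force $\mu<1/(2\pi n(n+1))$ for every tuning. The constant input delays need not be known or commensurable. The map belongs to a class that contains all strongly convex maps with a bounded Hessian. We require the gains to be proportional to the squared amplitudes, and small enough in terms of the delay bounds.
2) We prove that this range cannot be enlarged. For sinusoidal dithers outside it, a two-valued periodic delay destroys uniform practical stability for every quadratic map and every choice of gains and amplitudes.
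3) In the same range and with the same kind of tuning, we prove exponential convergence of the unbiased algorithm. Compared with \cite{jfy26}, the result is in continuous time, covers non-quadratic maps and distinct input delays, and does not require the phase error to be small.

Section \ref{s2} contains the notation and the correlation inequality. Section \ref{s3} deals with classical ES and Section \ref{s4} with unbiased ES, and each ends with examples. Section \ref{s5} concludes. The longer proofs are in the Appendix.

\section{Notation and Preliminaries}\label{s2}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $r_+=\max\{r,0\}$. Given $\varepsilon>0$, we put $\av{v}_t=\frac1\varepsilon\int_{t-\varepsilon}^t v(\tau)\dd\tau$, and we omit the subscript when $v$ is $\varepsilon$-periodic. Let
\begin{equation}\label{c}
c(\alpha)=\cos\alpha-\frac2\pi\sin\alpha,\qquad \alpha^*=\arctan\frac\pi2<\frac\pi3 .
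\end{equation}
On $[0,\pi/3]$ the function $c$ decreases from $c(0)=1$ and vanishes at $\alpha^*$.

The following inequality, proved in Appendix A1, is the basis of our stability results.

\begin{lemma}\label{l1}
Let $p$ be a real $\varepsilon$-periodic trigonometric polynomial whose frequencies do not exceed $\omega>0$. Let $0\le\alpha\le\pi/3$, let $d$ be a measurable function with $\omega|d(\tau)|\le\alpha$, and put $\tilde p(\tau)=p(\tau-d(\tau))$. Then, for every $t$,
\begin{equation}\label{corr}
\av{p\tilde p}_t\ge c(\alpha)\av{p^2},\qquad \av{\tilde p^2}_t\le(1+2\alpha)\av{p^2}.
\end{equation}
If $\omega$ is a multiple of $2\pi/\varepsilon$, the first inequality is an equality for $p(\tau)=\sin\omega\tau$ and $d(\tau)=\frac\alpha\omega\sgn\sin2\omega\tau$.
\end{lemma}

\section{ES with Large Distinct Delays}\label{s3}

\subsection{Multi-variable static map}

Let $Q\in C^2(\R^n)$ attain its minimum $Q^*$ at $\theta^*$. As in \cite{yf}, the measurement, the input and the estimate obey
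\begin{equation}\label{plant}
y(t)=Q\big(\theta(t-D-\Delta D(t))\big),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad
\dot{\hat\theta}_i(t)=u_i(t-D_i^{\rm in}),
\end{equation}
with $\hat\theta(t)=\hat\theta(0)$ for $t\le0$. We write $\tilde\theta=\hat\theta-\theta^*$ and $\bar D_i=D+D_i^{\rm in}$, and we assume the following.

\medskip\noindent\textbf{A1.} The function $\Delta D$ is measurable and $|\Delta D(t)|\le\rho\le D$, where $\rho$ and $D$ are known. The delays $D_i^{\rm in}\ge0$ are constant and unknown, and $\bar D_i\le D_{i\MM}$ with known $D_{i\MM}$. We put $D_\MM=\max_iD_{i\MM}$.

\medskip\noindent\textbf{A2.} There are known matrices $\bar H=\diag\{\bar h_i\}>0$, $\underline H=\diag\{\underline h_i\}>0$ and a known $\kappa\ge0$ such that, for all $\theta$,
\begin{gather}
\|\nabla^2Q(\theta)-\bar H\|\le\kappa,\label{hess}\\
\tfrac12(\theta-\theta^*)^\TT\underline H(\theta-\theta^*)\le Q(\theta)-Q^*\le\tfrac12\nabla Q(\theta)^\TT\underline H^{-1}\nabla Q(\theta).\label{pl}
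\end{gather}

\noindent\textbf{A3.} $|Q^*|\le Q^*_\MM$ with a known $Q_\MM^*$.

\begin{remark}\label{r1}
A nominal Hessian is made diagonal by the orthogonal change of variables of \cite{yf}, and $\theta$ stands here for the new variable. The inequalities (\ref{pl}) are the quadratic growth and Polyak--\L ojasiewicz conditions. They do not require convexity, but they hold whenever $\nabla^2Q\ge\underline H$. Thus any $\kappa<\min_i\bar h_i$ is covered, with $\underline h_i=\bar h_i-\kappa$. If one only knows that $0<h_{\rm m}I\le\nabla^2Q\le h_\MM I$, one takes $\underline H=h_{\rm m}I$, $\bar H=\frac12(h_\MM+h_{\rm m})I$ and $\kappa=\frac12(h_\MM-h_{\rm m})$.
\end{remark}

Given integers $1\le l_1<\dots<l_n$ and amplitudes $a_i>0$, the dithers are
\begin{equation}\label{dither}
\omega_i=\frac{2\pi l_i}{\varepsilon},\qquad s_i(t)=\sin\omega_it,\qquad S_i(t)=a_is_i(t),\qquad M_i(t)=\frac2{a_i}s_i(t).
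\end{equation}
With gains $k_i>0$, the control law is
\begin{equation}\label{law}
u_i(t)=-k_iM_i(t-D)\,y(t)\quad(t\ge D),\qquad u_i(t)=0\quad(t<D).
\end{equation}
The closed loop is a retarded equation of Carath\'eodory type. Its solution is unique and can be continued as long as it stays bounded \cite[Chapter 2]{hv}.

\begin{remark}
In \cite{yf} one has $l_i=i$, every $\bar D_i$ is a multiple of $\varepsilon$, and the demodulator is $M_i(t+D_i^{\rm in})$. In that case $M_i(t+D_i^{\rm in})=M_i(t-D)$. So (\ref{law}) is the law of \cite{yf}, up to the sign convention for $k_i$ and the starting times of the channels. In the form (\ref{law}) it does not involve the input delays. The shift by $D$ also appears in \cite{lzs}.
\end{remark}

For the stability result we match the gains to the amplitudes.

\medskip\noindent\textbf{A4.} $k_i=ka_i^2$ $(i=1,\dots,n)$ for some $k>0$.

\medskip\noindent Any gains satisfy \textbf{A4} when the amplitudes are chosen proportional to $\sqrt{k_i}$. We introduce
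\[
x_i(t)=\frac{\tilde\theta_i(t)}{a_i},\qquad \xi_i(t)=x_i(t+\bar D_i),\qquad
f(x)=k\big[Q(\theta^*+\diag\{a_i\}x)-Q^*\big].
\]
For a vector function $v$, let $v_D(t)$ be the vector with entries $v_i(t-\bar D_i)$, so that $x=\xi_D$. Put $d(t)=\Delta D(t+D)$ and $\tilde s(t)=s(t-d(t))$. Then $\xi(t)=x(0)$ for $t\le0$, and
\begin{equation}\label{err}
\dot\xi(t)=-2s(t)\Big[kQ^*+f\big(x(t-d(t))+\tilde s(t)\big)\Big],\qquad t\ge0 .
\end{equation}
Denote
\begin{equation}\label{mL}
k_\MM=\max_ik_i,\qquad m=\min_ik_i\underline h_i,\qquad L=\max_ik_i(\bar h_i+\kappa).
\end{equation}
From \textbf{A2} and \textbf{A4} we obtain $m\le L$ and
\begin{equation}\label{f}
\begin{gathered}
\|\nabla^2f\|\le L,\qquad \|\nabla^2f-\diag\{k_i\bar h_i\}\|\le\kappa k_\MM,\\
\tfrac m2|x|^2\le f(x)\le\tfrac L2|x|^2,\qquad 2mf(x)\le|\nabla f(x)|^2,\qquad |\nabla f(x)|\le L|x| .
\end{gathered}
\end{equation}

Following the time-delay approach to averaging \cite{fz,zf}, we average (\ref{err}) over the last period. We use the variable
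\begin{equation}\label{z}
z(t)=\av{\xi}_t\quad(t\ge\varepsilon),\qquad z(t)=z(\varepsilon)\quad(t\le\varepsilon).
\end{equation}
It is shown in Appendix A3 that
\begin{equation}\label{avg}
\dot z(t)=-A(t)\nabla f(z_D(t))+w(t),\qquad A(t)=2\av{s\tilde s^\TT}_t,\qquad t\ge\varepsilon,
\end{equation}
with an explicitly bounded remainder $w$. The matrix $A(t)$ equals $I$ when $\rho=0$. In general it is unknown, non-symmetric and not close to $I$.

Let $\omega_n\rho\le\alpha<\alpha^*$, and put $c=c(\alpha)>0$ and $b=\sqrt{1+2\alpha}$. The polynomial $p=v^\TT s$ has $\av{p^2}=|v|^2/2$. Hence Lemma \ref{l1} and the Cauchy--Schwarz inequality give
\begin{equation}\label{A}
v^\TT A(t)v\ge c|v|^2\quad(v\in\R^n),\qquad \|A(t)\|\le b .
\end{equation}
For a desired decay rate $\delta>0$, define
\begin{equation}\label{gamma}
\ell=\ee^{\delta D_\MM}\Big(\max_ik_i\bar h_iD_{i\MM}+\kappa k_\MM D_\MM\Big),\qquad
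\gamma=c-b^2\ell-\frac\delta m(1+b\ell)^2 .
\end{equation}
As in \cite{yf0,yf}, we regard $w$ as a disturbance. Since $A(t)$ couples the channels, we replace the scalar variation of constants formula by the following energy estimate, proved in Appendix A2.

\begin{lemma}\label{l2}
Let (\ref{f}) and (\ref{A}) hold, and let $\gamma>0$ and $0\le\lambda<\delta$. Let $z$ be locally absolutely continuous, constant for $t\le\varepsilon$, and satisfy the differential equation in (\ref{avg}) on $[\varepsilon,T)$ with $|w(t)|\le W\ee^{-\lambda t}$. Then, on $[\varepsilon,T)$,
\begin{equation}\label{iss}
|z(t)|\le\sqrt{\frac Lm}\,\ee^{-\delta(t-\varepsilon)}|z(\varepsilon)|+\Gamma_\lambda W\ee^{-\lambda t},\qquad
\Gamma_\lambda=\frac{1+4b\ell}{2\sqrt{\gamma m(\delta-\lambda)}} .
\end{equation}
\end{lemma}

The main result uses the following constants. Put $\chi=\min\{\alpha,1/4\}$ if $Q$ is quadratic and $\chi=1/2$ otherwise. For $\sigma>0$ let
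\begin{equation}\label{consts}
\begin{gathered}
\Delta_1=kQ_\MM^*+\frac{nL}2(\sigma+1)^2,\qquad
W_1=\sqrt2\,nL\big[\chi+(\sigma+1)(\varepsilon+2\rho)\Delta_1\big],\\
\Omega=\Gamma_0W_1+\varepsilon\Delta_1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{t1}
Let \textbf{A1}--\textbf{A4} hold and let $\omega_n\rho\le\alpha<\arctan(\pi/2)$. Suppose that $\delta,\sigma_0,\sigma>0$ satisfy
\begin{equation}\label{cond}
\gamma>0,\qquad \sqrt{L/m}\,\big(\sigma_0+\sqrt n\,\varepsilon\Delta_1\big)+\Omega<\sigma .
\end{equation}
Then every solution of (\ref{plant}), (\ref{law}) with $\sum_i\tilde\theta_i(0)^2/a_i^2\le\sigma_0^2$ exists for all $t\ge0$ and satisfies, for $i=1,\dots,n$,
\begin{equation}\label{bound}
|\tilde\theta_i(t)|\le a_i\sqrt{L/m}\,\big(\sigma_0+\sqrt n\,\varepsilon\Delta_1\big)\ee^{-\delta(t-\bar D_i-\varepsilon)_+}+a_i\Omega<a_i\sigma .
\end{equation}
In particular, the error approaches the box $|\tilde\theta_i|\le a_i\Omega$ exponentially, with the decay rate $\delta$.
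\end{theorem}

\begin{proof}
See Appendix A3.
\end{proof}

\begin{remark}\label{r3}
We compare with Theorem 1 of \cite{yf}, in its notation. The condition $\Phi_2^i<0$ there implies, for every $i$,
\[
4\pi\mu\sum_jj\,\bar h_j|a_j|\bar\sigma_j<\bar h_i|a_i|\bar\sigma_i,\qquad
\kappa\Big(\sum_j\bar\sigma_j^2\Big)^{1/2}<\bar h_i\bar\sigma_i .
\]
Taking the smallest right-hand side in the first inequality gives $\omega_n\rho=2\pi n\mu<1/(n+1)$. The second one gives $\kappa^2\sum_i\bar h_i^{-2}<1$, which for $\bar H=\bar hI$ means $\kappa<\bar h/\sqrt n$. Theorem \ref{t1} admits $\omega_n\rho<\alpha^*$ and $\kappa<\min_i\bar h_i$ simultaneously. As $\alpha,\kappa\to0$, the gain condition (\ref{gain}) below becomes $k_i\bar h_iD_{i\MM}<1$, against $1/\ee$ in \cite{yf}.

On the other hand, \cite{yf} does not need \textbf{A4}, and where it applies it gives the rates $k_i\bar h_i$. Our rate is below $cm$ and can approach this value as $\ell\to0$.
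\end{remark}

\begin{remark}
The proof uses \textbf{A2} only in the box $|\theta_i-\theta_i^*|\le a_i(\sigma+1)$, so local information on the map is enough. A measurable additive noise in $y$, bounded by $\bar v$, is covered by adding $k\bar v$ to $\Delta_1$ and $\sqrt2k\bar v$ to $W_1$.
\end{remark}

The conditions of Theorem \ref{t1} can be met for every $\alpha<\alpha^*$.

\begin{corollary}\label{c1}
Let \textbf{A1}--\textbf{A3} hold, and fix the integers $l_i$ and $\alpha\in[0,\alpha^*)$.

\textbf{(i)} Let the gains satisfy
\begin{equation}\label{gain}
\max_ik_i\bar h_iD_{i\MM}+\kappa k_\MM D_\MM<\frac{c(\alpha)}{1+2\alpha}.
\end{equation}
Then there is $\delta>0$ with the following property. For all $R,\varrho>0$ there are amplitudes $a_i$ and constants $C,\varepsilon^*>0$ such that
\begin{equation}\label{sgp}
|\tilde\theta(t)|\le C\ee^{-\delta t}+\varrho,\qquad t\ge0,
\end{equation}
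whenever $\varepsilon\le\varepsilon^*$, $\omega_n\rho\le\alpha$ and $|\tilde\theta(0)|\le R$.

\textbf{(ii)} Fix $\varepsilon$ and $\rho$ with $\omega_n\rho\le\alpha$, as well as $a_i$ and $\sigma_0$. Then (\ref{cond}) holds with $k_i=ka_i^2$, $\delta=cm/2$ and a suitable $\sigma$ for all small enough $k$.
\end{corollary}

\begin{proof}
(i) By (\ref{gain}), $\gamma>0$ for a small $\delta>0$. Take $a_i=a\sqrt{k_i}$ and $k=a^{-2}$. As $\varepsilon\to0$ we have $\rho\to0$ and $\Omega\to\Omega_0=\sqrt2nL\chi\Gamma_0$, and $\Omega_0$ depends neither on $a$ nor on $\sigma$. Choose $a$ so that $\Omega_0(\sum_i a_i^2)^{1/2}<\varrho$. Then choose $\sigma_0=R/\min_ia_i$, $\sigma>\sqrt{L/m}\,\sigma_0+\Omega_0$, and finally $\varepsilon^*$.

(ii) As $k\to0$, the ratio $L/m$ is fixed, $\ell\to0$, $\gamma\to c/2$ and $\Delta_1\to0$. Thus $\Omega\to\sqrt2nL\chi/(cm)$, and this limit does not depend on $\sigma$.
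\end{proof}

\subsection{Exactness of the margin}

We now drop \textbf{A4} and show that no tuning of (\ref{law}) works for $\alpha\ge\alpha^*$.

\begin{theorem}\label{t2}
Let $Q(\theta)=Q^*+\frac12(\theta-\theta^*)^\TT H(\theta-\theta^*)$ with any $H>0$. Fix any $k_i,a_i>0$, the integers $l_i$, and numbers $D_\MM>0$, $\sigma>0$ and $\alpha\ge\alpha^*$. There is a constant $C_0$, depending only on these data, with the following property. Let $\varepsilon>0$, $\rho=\alpha/\omega_n$ and $\rho\le D\le\bar D_i\le D_\MM$, and let
\begin{equation}\label{worst}
\Delta D(t)=\rho_0\sgn\sin\big(2\omega_n(t-D)\big),\qquad \rho_0=\min\{\alpha,\pi/3\}/\omega_n .
\end{equation}

\textbf{(i)} If $\alpha>\alpha^*$, there is a unit vector $\nu$ such that every solution of (\ref{plant}), (\ref{law}) with $|\nu^\TT\tilde\theta(0)|>C_0\varepsilon$ leaves the ball $|\tilde\theta|\le\sigma$.

\textbf{(ii)} If $\alpha=\alpha^*$, every solution that stays in this ball satisfies $|\tilde\theta_n(t)-\tilde\theta_n(0)|\le C_0\varepsilon(1+t)$ for $t\ge0$.
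\end{theorem}

\begin{proof}
See Appendix A4.
\end{proof}

\begin{corollary}\label{c2}
Let $Q$ be quadratic with $H>0$ and let $D>0$. Gains for which the conclusion of Corollary \ref{c1}(i) holds exist if and only if $\alpha<\arctan(\pi/2)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Remark \ref{r1} and Corollary \ref{c1}. Suppose that (\ref{sgp}) holds with $R>\varrho$ and $\alpha\ge\alpha^*$, and take $\sigma=C+\varrho$. If $\alpha>\alpha^*$, the initial error $R\nu$ contradicts Theorem \ref{t2}(i) for small $\varepsilon$. If $\alpha=\alpha^*$, take $\tilde\theta(0)=(0,\dots,0,R)^\TT$, fix $t$ with $C\ee^{-\delta t}+\varrho<R$, and let $\varepsilon\to0$ in Theorem \ref{t2}(ii).
\end{proof}

\begin{remark}
Reducing the gains does not help. After a change of the time scale, multiplying all gains by $\epsilon\le1$ is the same as multiplying the period and all delays by $\epsilon$. Since $C_0$ is uniform in the delays, Theorem \ref{t2}(i) then holds with $C_0\epsilon\varepsilon$ in place of $C_0\varepsilon$. Theorem \ref{t2} concerns the sinusoids (\ref{dither}) and says nothing about other waveforms, such as those of \cite{lzs}.
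\end{remark}

\subsection{Examples}

The values below are obtained by evaluating (\ref{gamma})--(\ref{cond}), without simulation or optimization of $\delta$. We take $l_i=i$, $\rho=\mu\varepsilon$, $\alpha=\omega_n\rho$, $k_i=0.003$, $D=1$, $D_{i\MM}=2$ and $|\tilde\theta_i(0)|\le0.5$. We require $|\tilde\theta_i(t)|<1$, that is, $\sigma=1/a_i$. The ultimate bound (UB) is $a_i\Omega$.

\medskip\noindent Example 3.1. (\textit{1D static map}, \cite[Example 3.1]{yf}) Here $Q$ is quadratic, $\bar h_1=2$, $\kappa=0.47$ and $Q_\MM^*=0.5$. Table \ref{tab} shows that the admissible period grows from $0.1$ to $0.87$, with a smaller UB and a lower certified rate. A separate scalar corollary in \cite{yf} gives $\varepsilon=0.74$ and UB $0.115$ for $\kappa=1$, so for one variable and such a small $\mu$ it remains competitive.

\medskip\noindent Example 3.2. (\textit{2D static map}, \cite[Example 3.2]{yf}) Here $H=2I$, $\kappa=0$ and $Q^*_\MM=0$. For $\mu=0.005$, the conditions (\ref{cond}) hold up to $\varepsilon=0.41$, against $0.30$ in \cite{yf}. The UB of \cite{yf}, which is refined there by an iteration, is smaller than ours. For $\mu=0.05$ the conditions of \cite{yf} are infeasible for every tuning, since $1/(12\pi)<0.027$, while (\ref{cond}) holds. The exact margin is $\mu=\alpha^*/(4\pi)\approx0.0799$.

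\begin{table}[h]
\centering
\caption{Certified decay rates and ultimate bounds}\label{tab}
\smallskip
\begin{tabular}{|l|l|c|c|c|c|c|}\hline
Example & Result & $a_i$ & $\mu$ & $\varepsilon$ & $\delta$ & UB\\\hline
3.1 & \cite[Theorem 1]{yf} & 0.3 & 0.01 & 0.1 & 0.006 & 0.358\\
3.1 & Theorem \ref{t1} & 0.3 & 0.01 & 0.1 & 0.002 & 0.083\\
3.1 & Theorem \ref{t1} & 0.3 & 0.01 & 0.87 & 0.002 & 0.34\\\hline
3.2 & \cite[Theorem 1]{yf} & 0.3 & 0.005 & 0.25 & 0.006 & 0.124\\
3.2 & Theorem \ref{t1} & 0.3 & 0.005 & 0.25 & 0.003 & 0.19\\
3.2 & Theorem \ref{t1} & 0.1 & 0.05 & 0.01 & 0.0012 & 0.26\\\hline
\end{tabular}
\end{table}

\section{Unbiased ES with Large Distinct Delays}\label{s4}

\subsection{Multi-variable static map}

To remove the residual error we use the decaying dither, growing demodulator and high-pass filter of Yilmaz, Diagne and Krsti\'c \cite{ydk}. Given $\lambda>0$, we replace the input in (\ref{plant}) and the law (\ref{law}) by
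\begin{equation}\label{ulaw}
\begin{gathered}
\theta(t)=\hat\theta(t)+\ee^{-\lambda t}S(t),\\
u_i(t)=-k_i\ee^{\lambda(t-D)}M_i(t-D)\,[y(t)-\eta(t)],\qquad
\dot\eta(t)=4\lambda[y(t)-\eta(t)],\qquad t\ge D,
\end{gathered}
\end{equation}
with $\eta(D)=y(D)$ and $u_i(t)=0$ for $t<D$. Assumption \textbf{A3} is no longer needed. Denote
\begin{equation}\label{uconsts}
\begin{gathered}
E=\ee^{\lambda(D_\MM+\rho+\varepsilon)},\qquad \Delta_2=nL(\sigma+1)^2E^2,\\
W_2=\sqrt2\Big\{nL\chi+E^2\big[nL(\sigma+1)(\Delta_2+\lambda)(\varepsilon+2\rho)+5\lambda\varepsilon\Delta_2\big]\Big\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{t3}
Let \textbf{A1}, \textbf{A2} and \textbf{A4} hold, and let $\omega_n\rho\le\alpha<\arctan(\pi/2)$. Suppose that $0<\lambda<\delta$ and $\sigma_0,\sigma>0$ satisfy $\gamma>0$ and
\begin{equation}\label{ucond}
\sigma_1:=E\Big[\sqrt{L/m}\,\big(\sigma_0+\sqrt n\,\varepsilon\Delta_2\big)+\varepsilon\Delta_2\Big]+\Gamma_\lambda W_2<\sigma .
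\end{equation}
Then every solution under (\ref{ulaw}) with $\sum_i\tilde\theta_i(0)^2/a_i^2\le\sigma_0^2$ exists for all $t\ge0$ and satisfies
\[
|\tilde\theta_i(t)|<a_i\sigma\ee^{-\lambda(t-\bar D_i)},\qquad |u_i(t)|\le2a_i\Delta_2\ee^{-\lambda(t-D)},\qquad i=1,\dots,n .
\]
In particular, $\theta(t)\to\theta^*$ exponentially, with the decay rate $\lambda$.
\end{theorem}

\begin{proof}
See Appendix A5.
\end{proof}

The next statement covers delays for which only an upper bound is known. The idea of meeting such delays with slow dithers is due to \cite{jfy26}. Here the product of the highest frequency and the delay bound may be any number below $2\arctan(\pi/2)\approx2.008$.

\begin{corollary}\label{c3}
Let $0<h_{\rm m}I\le\nabla^2Q\le h_\MM I$. Let the output delay be any measurable function with values in $[0,D^*]$, and let the input delays be any constants in $[0,D^*]$. Fix $\alpha\in(0,\alpha^*)$ and take $D=\rho=D^*/2$, $l_i=i$, $\omega_n=2\alpha/D^*$ and $a_i=a\ge|\tilde\theta(0)|$. There is $k_0>0$, depending only on $n$, $\alpha$ and $h_\MM/h_{\rm m}$, such that (\ref{ulaw}) with
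\[
k_i=\frac{k_0}{h_\MM D^*},\qquad \lambda=\frac{c(\alpha)h_{\rm m}k_0}{4h_\MM D^*}
\]
gives $\theta(t)\to\theta^*$ with the decay rate $\lambda$.
\end{corollary}

\begin{proof}
Use Remark \ref{r1} with $D_{i\MM}=3D^*/2$, $\sigma_0=1$, $\chi=1/2$ and $\delta=2\lambda=cm/2$. Since $\varepsilon=\pi nD^*/\alpha$, the numbers $\gamma$ and $\sigma_1$ depend only on $n,\alpha,h_\MM/h_{\rm m},\sigma$ and $k_0$. As $k_0\to0$ we have $\gamma\to c/2$ and $\sigma_1\to\sqrt{L/m}+nL/(cm)$. Choose $\sigma$ above this limit, and then $k_0$ small.
\end{proof}

\subsection{Example}

Example 4.1. (\textit{3D static map}) We take the data of \cite[Section IV]{jfy26}: a quadratic map with $9.5I\le H\le111I$, $|\tilde\theta(0)|\le1$, and an unknown output delay in $[0,5]$. We also allow unknown input delays in $[0,5]$. Let $D=\rho=2.5$, $l_i=i$, $\varepsilon=200$, $a_i=1$, $k_i=4\cdot10^{-11}$, $\delta=m/2$, $\lambda=m/5$ and $\sigma=32$. Then $\gamma>0.32$ and $\sigma_1<30.1$, so Theorem \ref{t3} certifies $\lambda=7.6\cdot10^{-11}$. The rate certified in \cite{jfy26} is $1.6\cdot10^{-14}$ per step. This comparison is only indicative, because \cite{jfy26} works in discrete time with a different tuning. The simulations in \cite{jfy26} suggest that both rates are very conservative.

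\section{Conclusion}\label{s5}

For classical ES with rationally related sinusoidal dithers and constant input delays, the margin with respect to fast-varying output delay uncertainty is exactly $\arctan(\pi/2)/\omega_n$, in the sense of Corollary \ref{c2}. Below it, gains that are matched to the amplitudes and small enough give practical stability of the classical algorithm and exponential convergence of the unbiased one, for all maps satisfying \textbf{A2}. Only the margin is claimed to be sharp. The bounds on the gains, the period and the residual error are sufficient. Improving them, and allowing time-varying input delays, are natural next steps.

\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{l1}}

The equality case follows from
\[
\sin\omega\tau\,\sin\omega(\tau-d(\tau))=\cos\alpha\,\sin^2\omega\tau-\tfrac12\sin\alpha\,|\sin2\omega\tau| .
\]
For the inequalities we may assume that $\alpha>0$ and, after rescaling time, that $\omega=1$. In this proof $\|v\|^2=\av{|v|^2}$, and \emph{band-limited} means a real or complex trigonometric polynomial with the period of $p$ and with frequencies in $[-1,1]$. Write $p(t)=\sum_\nu p_\nu\ee^{\ii\nu t}$, where $|p_{-\nu}|=|p_\nu|$.

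The proof has four parts. Part A bounds a maximal function. Part B reduces the problem to the two extreme delays $\pm\alpha$. Part C shows that the phase of an almost uniformly rotating signal is almost equidistributed, with a quadratic error. Part D checks that this error is paid for by the frequencies below $1$.

\medskip\noindent\textit{Part A.} For a real band-limited $v$, let $v_\MM(t)=\max_{|r|\le\alpha}|v(t+r)|$. We argue as in Gallagher's proof of the large sieve \cite{ga}. Integrating $(v^2)'$ from both ends of $[t-\alpha,t+\alpha]$ gives
\[
v_\MM(t)^2\le\tfrac12\big[v(t-\alpha)^2+v(t+\alpha)^2\big]+\int_{t-\alpha}^{t+\alpha}|vv'|\,\dd\tau .
\]
Since $\|v'\|\le\|v\|$, we get
\begin{equation}\label{max}
\|v_\MM\|^2\le(1+2\alpha)\|v\|^2 .
\end{equation}
With $v=p$ this is the second inequality in (\ref{corr}).

\medskip\noindent\textit{Part B.} Let $g=p''+p$ and $J(t)=\min_{|r|\le\alpha}p(t)p(t+r)$. The function $J$ is periodic and $p\tilde p\ge J$, so it suffices to bound $\av J$. We claim that
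\begin{equation}\label{ends}
J(t)\ge\min_\pm p(t)p(t\pm\alpha)-\frac{1-\cos\alpha}4\,g_\MM(t)^2 .
\end{equation}
By translation and a change of sign we may take $t=0$ and $p(0)>0$, the case $p(0)=0$ being trivial. Let $p$ attain its minimum $P$ over $[-\alpha,\alpha]$ at $r_0$. If $r_0=\pm\alpha$, there is nothing to prove. Otherwise $p'(r_0)=0$, and by reflection we may assume $0\le r_0<\alpha$. Put $G=g_\MM(0)-P$. For $|r|\le\alpha$,
\[
p(r)-P=\int_{r_0}^r\sin(r-\tau)\,[g(\tau)-P]\,\dd\tau\le[1-\cos(r-r_0)]\,G .
\]
Taking $r=\alpha$ shows that $G\ge0$, and taking $r=0$ shows that $p(0)\le g_\MM(0)-G\cos r_0$. Therefore
\[
p(0)[p(\alpha)-P]\le[1-\cos(\alpha-r_0)]\,G\,[g_\MM(0)-G\cos r_0]\le\frac{1-\cos(\alpha-r_0)}{4\cos r_0}\,g_\MM(0)^2 .
\]
Since $1-\cos r_0\le\sin^2r_0\le\sin\alpha\sin r_0$, we have $1-\cos(\alpha-r_0)\le(1-\cos\alpha)\cos r_0$. This proves (\ref{ends}).

Define
\[
q(t)=\frac{p(t+\alpha)-p(t-\alpha)}{2\sin\alpha}=\sum_\nu\ii\beta_\nu p_\nu\ee^{\ii\nu t},\qquad \beta_\nu=\frac{\sin\alpha\nu}{\sin\alpha}.
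\]
The minimum in (\ref{ends}) equals $\frac12p(t)[p(t+\alpha)+p(t-\alpha)]-\sin\alpha\,|p(t)q(t)|$. By (\ref{max}) we have $\|g_\MM\|^2\le(1+2\alpha)\sum_\nu(1-\nu^2)|p_\nu|^2$. Thus
\[
\av J\ge\sum_\nu\Big[\cos\alpha\nu-\frac{(1-\cos\alpha)(1+2\alpha)}4(1-\nu^2)\Big]|p_\nu|^2-\sin\alpha\,\av{|pq|}.
\]
Concavity of the sine gives
\[
\cos\alpha\nu-\cos\alpha=\int_{|\nu|}^1\alpha\sin\alpha r\,\dd r\ge\frac{\alpha\sin\alpha}2(1-\nu^2).
\]
For $\alpha\le\pi/3$ we have $\tan(\alpha/2)\le\sqrt3\alpha/\pi$. Hence $(1+2\alpha)\tan(\alpha/2)\le2\alpha$, which is the same as $(1-\cos\alpha)(1+2\alpha)\le2\alpha\sin\alpha$. So the square bracket is at least $\cos\alpha$, and it remains to prove that
\begin{equation}\label{goal}
\pi\av{|pq|}\le2\|p\|^2 .
\end{equation}

\medskip\noindent\textit{Part C.} We show that every complex band-limited $Z$ satisfies
\begin{equation}\label{rot}
\pi\av{|\operatorname{Re}Z\,\operatorname{Im}Z|}\le\|Z\|^2+\|\phi\|^2+\tfrac13\|\phi'\|^2,\qquad \phi=Z'-\ii Z .
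\end{equation}
The range of $Z$ has zero area, and both sides change continuously when a constant is added to $Z$. So we may assume that $Z$ has no real zeros. Write $Z=R\ee^{\ii\psi}$ with smooth $R>0$ and $\psi$, and write $\phi\ee^{-\ii\psi}=\phi_1+\ii\phi_2$ with real $\phi_1,\phi_2$. Then $R'=\phi_1$ and $R\psi'=R+\phi_2$.

For an integer $l\ge3$, the periodic function $w_l=R\ee^{\ii l\psi}$ satisfies $w_l'=\ii lw_l+\ee^{\ii l\psi}(\phi_1+\ii l\phi_2)$. Since $\av{(w_lv)'}=0$ for band-limited $v$,
\begin{equation}\label{parts}
\av{w_l(\ii lv+v')}=-\av{\ee^{\ii l\psi}(\phi_1+\ii l\phi_2)v}.
\end{equation}
The operator $\ii l+\dd/\dd t$ is invertible on band-limited functions, and its inverse has norm at most $1/(l-1)$. Also $|\phi_1+\ii l\phi_2|\le l|\phi|$. Hence (\ref{parts}) implies
\begin{equation}\label{wl}
|\av{w_lv}|\le\frac l{l-1}\|\phi\|\,\|v\|\qquad\text{for band-limited }v .
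\end{equation}

For an integer $N\ge4$, let $U_N=R^2\ee^{\ii N\psi}$. Then
\[
U_N'=\ii NU_N+R\ee^{\ii N\psi}(2\phi_1+\ii N\phi_2)=\ii NU_N+\tfrac{N+2}2\,w_{N-1}\phi-\tfrac{N-2}2\,w_{N+1}\overline\phi .
\]
Take the mean, and apply (\ref{parts}) with $(l,v)=(N-1,\phi)$ and $(l,v)=(N+1,\overline\phi)$. The products that occur are
\[
\big(\phi_1+\ii(N\mp1)\phi_2\big)(\phi_1\pm\ii\phi_2)=\phi_1^2+\ii N\phi_1\phi_2\mp(N\mp1)\phi_2^2 .
\]
Since $\frac{N+2}{2(N-1)}-\frac{N-2}{2(N+1)}=\frac{3N}{N^2-1}$, we obtain
\begin{gather}
\av{U_N}=\Big\langle\ee^{\ii N\psi}\Big[\phi_2^2-\frac3{N^2-1}\big(\phi_1^2+\ii N\phi_1\phi_2\big)\Big]\Big\rangle+E_N,\label{UN}\\
E_N=-\frac{N+2}{2N(N-1)}\av{w_{N-1}\phi'}+\frac{N-2}{2N(N+1)}\av{w_{N+1}\overline\phi{}'} .\notag
\end{gather}
By (\ref{wl}), for $N\ge4$,
\[
|E_N|\le\Big[\frac{N+2}{2N(N-2)}+\frac{N-2}{2N^2}\Big]\|\phi\|\,\|\phi'\|\le\frac7{16}\|\phi\|\,\|\phi'\| .
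\]
Moreover, $3/(N^2-1)\le1/5$ and $3N/(N^2-1)\le4/5$.

We now use the Fourier series
\[
\frac\pi2|\sin2\psi|-1=-\sum_{j\ge1}\varkappa_j\cos4j\psi,\qquad \varkappa_j=\frac2{4j^2-1},\qquad \sum_{j\ge1}\varkappa_j=1 .
\]
It shows that $\pi\av{|\operatorname{Re}Z\operatorname{Im}Z|}-\|Z\|^2=-\sum_j\varkappa_j\operatorname{Re}\av{U_{4j}}$. Insert (\ref{UN}) and sum the terms with $\phi_2^2$ by the same series. The result is at most
\[
\Big\langle\Big(\frac\pi2|\sin2\psi|-1\Big)\phi_2^2+\frac15\phi_1^2+\frac45|\phi_1\phi_2|\Big\rangle+\frac7{16}\|\phi\|\,\|\phi'\| .
\]
Since $\frac\pi2-1<\frac35$ and $\frac45|\phi_1\phi_2|\le\frac{16}{25}\phi_1^2+\frac14\phi_2^2$, the mean is at most $0.85\|\phi\|^2$. The last term is at most $0.15\|\phi\|^2+\frac13\|\phi'\|^2$. This proves (\ref{rot}).

\medskip\noindent\textit{Part D.} Apply (\ref{rot}) to $Z=p-\ii q$. The Fourier coefficients of $Z$ and $\phi$ are $(1+\beta_\nu)p_\nu$ and $\ii(\nu-1)(1+\beta_\nu)p_\nu$. Averaging the terms with $\nu$ and $-\nu$, and writing $\beta=\beta_\nu$, we get
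\[
\pi\av{|pq|}\le\sum_\nu\Big\{1+\beta^2+\Big(1+\frac{\nu^2}3\Big)\big[(1-\nu^2)(1-\beta^2)+2(\beta-\nu)^2\big]\Big\}|p_\nu|^2 .
\]
We have $(1+\nu^2/3)(1-\nu^2)\le1-\frac23\nu^2$ and $1+\nu^2/3\le\frac43$. So the expression in braces is at most $2$ provided that
\begin{equation}\label{last}
4(\beta-\nu)^2\le\nu^2(1-\beta^2),\qquad 0\le\nu\le1 .
\end{equation}
For such $\nu$,
\[
0\le\beta-\nu=\frac\nu{\sin\alpha}\int_0^\alpha(\cos\nu r-\cos r)\,\dd r\le\frac{\alpha^3}{6\sin\alpha}\,\nu(1-\nu^2)\le\frac14\nu(1-\nu^2),
\]
because $\alpha^3/(6\sin\alpha)<0.23$ on $(0,\pi/3]$. This gives $4(\beta-\nu)^2\le\frac12\nu^2(1-\nu)$. It also gives $\beta-\nu\le\frac12(1-\nu)$, whence $1-\beta^2\ge1-\beta\ge\frac12(1-\nu)$. Thus (\ref{last}) holds, and (\ref{goal}) follows. \qed

\subsection*{A2: Proof of Lemma \ref{l2}}

Fix $t\in[\varepsilon,T)$ and let $\|v\|_\delta^2=\int_\varepsilon^t\ee^{-2\delta(t-\tau)}|v(\tau)|^2\dd\tau$. Put $g=\nabla f(z_D)$ and $e=\nabla f(z)-g$. We have $z_i(\tau)-z_i(\tau-\bar D_i)=\int_0^{\bar D_i}\dot z_i(\tau-r)\dd r$, and $\dot z=0$ before $\varepsilon$. Minkowski's inequality therefore gives
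\[
\|z_i-z_i(\cdot-\bar D_i)\|_\delta\le\bar D_i\ee^{\delta\bar D_i}\|\dot z_i\|_\delta ,
\]
a weighted form of the usual small-gain estimate for delays (cf.\ \cite{kl}). By (\ref{f}), $e=(\diag\{k_i\bar h_i\}+\mathcal E)(z-z_D)$ with $\|\mathcal E(\tau)\|\le\kappa k_\MM$. Hence $\|e\|_\delta\le\ell\|\dot z\|_\delta$.

Let $r=\delta/m$. By (\ref{f}), (\ref{avg}) and (\ref{A}),
\[
\frac{\dd}{\dd\tau}f(z)+2\delta f(z)\le-c|g|^2+|g||w|+|e||\dot z|+r|g+e|^2 .
\]
Put $G=\|g\|_\delta$ and $N=\|w\|_\delta$, so that $\|\dot z\|_\delta\le bG+N$. Integration with the weight $\ee^{-2\delta(t-\tau)}$ yields
\begin{align*}
f(z(t))-\ee^{-2\delta(t-\varepsilon)}f(z(\varepsilon))&\le-cG^2+GN+\ell(bG+N)^2+r\big(G+\ell(bG+N)\big)^2\\
&=-\gamma G^2+\beta_1GN+\beta_2N^2\le\frac{\beta_1^2+4\gamma\beta_2}{4\gamma}N^2,
\end{align*}
where $\beta_2=\ell(1+r\ell)$ and $\beta_1=1+2r\ell+2b\beta_2$. From $\gamma=c-r-2rb\ell-b^2\beta_2$ and $(1+2r\ell)^2=1+4r\beta_2$ we find
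\[
\beta_1^2+4\gamma\beta_2=1+4(b+c)\beta_2\le(1+4b\ell)^2 ,
\]
where we used $r<c\le1\le b$. Finally, $N^2\le W^2\ee^{-2\lambda t}/(2(\delta-\lambda))$, and (\ref{iss}) follows from $\frac m2|z|^2\le f(z)\le\frac L2|z|^2$. \qed

\subsection*{A3: Proof of Theorem \ref{t1}}

Let $[0,T)$ be the maximal interval on which the solution of (\ref{err}) exists and $|\xi_i|<\sigma$ for all $i$. We derive a priori bounds on this interval (part A), bound the remainder $w$ (part B), and conclude that $T=\infty$ (part C).

\medskip\noindent\textit{Part A.} Since $\rho\le\bar D_i$, the right-hand side of (\ref{err}) involves no future values of $\xi$. By (\ref{f}), $|\dot\xi_i|\le2\Delta_1$ almost everywhere on $(-\infty,T)$. For $t\le\varepsilon$, $t<T$, this gives $|\xi_i(t)|\le\sigma_0+2\varepsilon\Delta_1$. This number does not exceed the left-hand side of the second inequality in (\ref{cond}). So $T>\varepsilon$, and (\ref{bound}) holds for $t\le\bar D_i+\varepsilon$.

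From (\ref{z}), and since $\xi$ is constant for $t\le0$,
\begin{equation}\label{close}
|\xi_i(\tau)-z_i(t)|\le\varepsilon\Delta_1\qquad(t<T,\ t-\varepsilon\le\tau\le t).
\end{equation}
In particular, $|z(\varepsilon)|\le\sigma_0+\sqrt n\,\varepsilon\Delta_1$.

\medskip\noindent\textit{Part B.} Fix $t\in[\varepsilon,T)$, put $Z=z_D(t)$, and let $\tau\in[t-\varepsilon,t]$. By (\ref{close}) and the bound on $\dot\xi_i$,
\[
|x_i(\tau-d(\tau))-Z_i|\le(\varepsilon+2\rho)\Delta_1 .
\]
Write
\[
f\big(x(\tau-d(\tau))+\tilde s(\tau)\big)=f(Z)+\tilde s(\tau)^\TT\nabla f(Z)+R_1(\tau)+R_2(\tau),
\]
where
\[
R_1=f\big(x(\tau-d)+\tilde s\big)-f(Z+\tilde s),\qquad R_2=f(Z+\tilde s)-f(Z)-\tilde s^\TT\nabla f(Z).
\]
Both arguments of $f$ in $R_1$ lie in the cube $[-\sigma-1,\sigma+1]^n$, where $|\nabla f|\le L\sqrt n(\sigma+1)$. Therefore
\[
|R_1|\le nL(\sigma+1)(\varepsilon+2\rho)\Delta_1,\qquad |R_2|\le nL/2 .
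\]
Since $\dot z(t)=\av{\dot\xi}_t$ and $\av s=0$, we obtain (\ref{avg}) with $w(t)=-2\av{s(R_1+R_2)}_t$. The functions $\sqrt2s_i$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{bessel}
|2\av{sR}_t|\le\sqrt2\,\sup|R|
\end{equation}
for every bounded scalar $R$. This proves $|w|\le W_1$ with $\chi=1/2$.

If $Q$ is quadratic, then $R_2=\frac12\tilde s^\TT\mathcal H\tilde s$ with a constant matrix $0<\mathcal H\le LI$. Subtracting the constant $nL/4$ from $R_2$ does not change $\av{sR_2}_t$, and gives $\chi=1/4$. Alternatively, we may subtract $\frac12s^\TT\mathcal Hs$, whose product with $s$ is odd and periodic. Since $|\tilde s-s|\le\sqrt n\,\alpha$, the difference is at most $nL\alpha$ in absolute value, which gives $\chi=\alpha$. Thus $|w|\le W_1$ in all cases.

\medskip\noindent\textit{Part C.} Lemma \ref{l2} with $\lambda=0$, together with (\ref{close}), gives
\[
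|\xi_i(t)|\le\sqrt{L/m}\,\big(\sigma_0+\sqrt n\,\varepsilon\Delta_1\big)\ee^{-\delta(t-\varepsilon)}+\Omega,\qquad \varepsilon\le t<T .
\]
By (\ref{cond}), the right-hand side is bounded by a constant smaller than $\sigma$. If $T$ were finite, the solution could be continued beyond $T$ inside the open cube, contrary to maximality. Hence $T=\infty$, and (\ref{bound}) follows from $\tilde\theta_i(t)=a_i\xi_i(t-\bar D_i)$. \qed

\subsection*{A4: Proof of Theorem \ref{t2}}

In this proof $\xi_i(t)=\tilde\theta_i(t+\bar D_i)$, $K=\diag\{k_i\}$, and $z$ is given by (\ref{z}). The constants in $O(\cdot)$ depend only on the data fixed in the theorem. We have $d(t)=\rho_0\sgn\sin2\omega_nt$ with $\rho_0\le\varepsilon/6$. With $\tilde S(t)=S(t-d(t))$,
\[
\dot\xi(t)=-KM(t)\,Q\big(\theta^*+\xi_D(t-d(t))+\tilde S(t)\big),\qquad t\ge0 .
\]
Consider a solution that stays in the ball $|\tilde\theta|\le\sigma$. Then $\dot\xi=O(1)$ and $z-\xi=O(\varepsilon)$. As in part B of Appendix A3, with $Z=z_D(t)$,
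\[
\dot z(t)=-K\Big\langle M\big[Q^*+\tfrac12(Z+\tilde S)^\TT H(Z+\tilde S)\big]\Big\rangle+O(\varepsilon),\qquad t\ge\varepsilon .
\]
Both $M$ and $\tilde S$ are odd and $\varepsilon$-periodic, so only the term $\av{M\tilde S^\TT}HZ$ has a nonzero mean. Next,
\[
2s_i\tilde s_j=2s_is_j\cos\omega_j\rho_0-\sin\omega_j\rho_0\,\big[\sin(\omega_i+\omega_j)t+\sin(\omega_i-\omega_j)t\big]\sgn\sin2\omega_nt .
\]
The square wave contains only odd multiples of the frequency $2\omega_n$. So the last term has zero mean unless $i=j=n$, and
\[
\av{M\tilde S^\TT}=\Lambda:=\diag\{\cos\omega_1\rho_0,\dots,\cos\omega_{n-1}\rho_0,\;c(\omega_n\rho_0)\}.
\]
Thus
\begin{equation}\label{lin}
\dot z=-Bz_D+w,\qquad B=K\Lambda H,\qquad w=O(\varepsilon),\qquad t\ge\varepsilon,
\end{equation}
where $B$ does not depend on $\varepsilon$ or on the delays. If $\alpha=\alpha^*$, the last row of $B$ is zero, and (ii) follows.

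Let $\alpha>\alpha^*$. Exactly one diagonal entry of $\Lambda$ is negative and the others are positive, so $\det B<0$. The function $\det(B+r\diag\{\ee^{r\bar D_j}\})$ is negative at $r=0$ and positive for large $r$. Hence there are $r>0$ and a real unit vector $v$ with
\begin{equation}\label{eig}
v^\TT\big(B+r\diag\{\ee^{r\bar D_j}\}\big)=0 .
\end{equation}
This identity implies $r\ee^{rD_\MM}\ge1/\|B^{-1}\|$, so $1/r=O(1)$. We use the standard projection onto this mode \cite[Chapter 7]{hv},
\[
\Psi(t)=\sum_jv_j\Big[z_j(t)+r\int_{t-\bar D_j}^t\ee^{r(t-\tau)}z_j(\tau)\dd\tau\Big].
\]
By (\ref{lin}) and (\ref{eig}), $\dot\Psi=r\Psi+v^\TT w$ for $t\ge\varepsilon$. Since $\Psi$ is bounded,
\[
\Psi(\varepsilon)=-\int_\varepsilon^\infty\ee^{-r(t-\varepsilon)}v^\TT w(t)\dd t=O(\varepsilon).
\]
As $z$ is constant before $\varepsilon$, we also have $\Psi(\varepsilon)=\bar v^\TT z(\varepsilon)$, where $\bar v_j=v_j\ee^{r\bar D_j}$ and $|\bar v|\ge1$. Put $\nu=\bar v/|\bar v|$, which does not depend on the solution. Since $z(\varepsilon)=\tilde\theta(0)+O(\varepsilon)$, every solution that stays in the ball has $\nu^\TT\tilde\theta(0)=O(\varepsilon)$. This is (i). \qed

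\subsection*{A5: Proof of Theorem \ref{t3}}

We keep the notation of Section \ref{s3} and put
\[
\varphi(t)=f\big(x(t-d(t))+\ee^{-\lambda(t-d(t))}\tilde s(t)\big),\qquad \zeta(t)=k[\eta(t+D)-Q^*].
\]
For $t\ge0$ the closed loop is
\[
\dot\xi=-2\ee^{\lambda t}s\,(\varphi-\zeta),\qquad \dot\zeta=4\lambda(\varphi-\zeta),\qquad \zeta(0)=\varphi(0).
\]
Let $[0,T)$ be the maximal interval on which the solution exists and $|\xi_i(t)|<\sigma\ee^{-\lambda t}$ for all $i$. This bound also holds for $t\le0$.

\medskip\noindent\textit{Part A.} By (\ref{f}), $0\le\varphi(t)\le\frac12\Delta_2\ee^{-2\lambda t}$ on $[0,T)$. By comparison, $0\le\zeta(t)\le\Delta_2\ee^{-2\lambda t}$. Hence
\begin{equation}\label{ubounds}
|\varphi-\zeta|\le\Delta_2\ee^{-2\lambda t},\qquad |\dot\xi_i|\le2\Delta_2\ee^{-\lambda t},\qquad |\dot\zeta|\le4\lambda\Delta_2\ee^{-2\lambda t}.
\end{equation}
For $t\le\varepsilon$, $t<T$, we get $\ee^{\lambda t}|\xi_i(t)|\le E(\sigma_0+2\varepsilon\Delta_2)\le\sigma_1<\sigma$. So $T>\varepsilon$. With $z$ from (\ref{z}), we have $|z(\varepsilon)|\le\sigma_0+\sqrt n\,\varepsilon\Delta_2$ and
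\begin{equation}\label{uclose}
|\xi_i(\tau)-z_i(t)|\le\varepsilon\Delta_2\ee^{-\lambda(t-\varepsilon)}\qquad(t<T,\ t-\varepsilon\le\tau\le t).
\end{equation}

\medskip\noindent\textit{Part B.} Fix $t\in[\varepsilon,T)$, put $Z=z_D(t)$, and let $\tau\in[t-\varepsilon,t]$. By (\ref{ubounds}),
\[
\ee^{\lambda\tau}[\varphi(\tau)-\zeta(\tau)]=\ee^{\lambda t}[\varphi(\tau)-\zeta(t)]+R_0(\tau),\qquad |R_0|\le5\lambda\varepsilon\Delta_2E^2\ee^{-\lambda t}.
\]
Compare the argument of $f$ in $\varphi(\tau)$ with the point $Z+\ee^{-\lambda t}\tilde s(\tau)$. All coordinates of both points are at most $(\sigma+1)E\ee^{-\lambda t}$ in absolute value. By (\ref{ubounds}) and (\ref{uclose}), the coordinates differ by at most $(\Delta_2+\lambda)(\varepsilon+2\rho)E\ee^{-\lambda t}$. Therefore
\[
\varphi(\tau)=f(Z)+\ee^{-\lambda t}\tilde s(\tau)^\TT\nabla f(Z)+R_1(\tau)+R_2(\tau),
\]
where
\[
|R_1|\le nL(\sigma+1)(\Delta_2+\lambda)(\varepsilon+2\rho)E^2\ee^{-2\lambda t}
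\]
and $R_2$ is the Taylor remainder of $f$ at $Z$ for the increment $\ee^{-\lambda t}\tilde s(\tau)$. The argument of Appendix A3 gives $|2\av{sR_2}_t|\le\sqrt2nL\chi\ee^{-2\lambda t}$. The terms $f(Z)$ and $\zeta(t)$ do not depend on $\tau$ and drop out on averaging against $s$. Using (\ref{bessel}), we arrive at (\ref{avg}) with $|w(t)|\le W_2\ee^{-\lambda t}$.

\medskip\noindent\textit{Part C.} Lemma \ref{l2}, (\ref{uclose}) and $\lambda<\delta$ give $\ee^{\lambda t}|\xi_i(t)|\le\sigma_1<\sigma$ on $[\varepsilon,T)$. Since $\zeta$ is bounded as well, $T=\infty$ by continuation. The stated bounds follow from $\tilde\theta_i(t)=a_i\xi_i(t-\bar D_i)$, from $u_i(t+D)=-2a_i\ee^{\lambda t}s_i(t)[\varphi(t)-\zeta(t)]$, and from (\ref{ubounds}). \qed

\end{document}
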